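# Limits of Adaptive Control with Switched Reference Models and Unmatched Disturbances: Application to Learn-to-Fly

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learn-to-Fly (L2F), an adaptive controller must keep a vehicle close to a reference model that is repeatedly replaced in flight. The existing $\mathcal L_1$ guarantee for this setting assumes matched uncertainty. This paper studies what can be guaranteed when bounded unmatched disturbances are also present, assuming finitely many linear modes, exact state and mode measurements, and unconstrained inputs.

First, for stabilizable modes and under a condition excluding imaginary-axis zeros, a subspace test decides whether the output error can be made arbitrarily small with bounded states. If the test holds, an adaptive controller does so above a dwell time that is independent of the accuracy. If it fails, no causal controller does so at any dwell time.

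Second, we consider square minimum-phase modes with a common output, each of uniform relative degree, with stable switched zero dynamics, time-varying matched parameters, and disturbances in all directions. The best error of any controller with hold period $T$ has exact order $T^\alpha$. The exponent is computed by linear algebra, and every rational number in $(0,1]$ occurs.

Finally, for the same class, announcing the switching instants, as L2F does, gives an error of $O(T\ln(1/T))$. This order is optimal when the input gain is uncertain and time-varying and a certain mixed Markov parameter is nonzero.

## I. Introduction

Flight control laws are traditionally designed after the aerodynamic model is complete. Learn-to-Fly (L2F) identifies the model in the air [1], so the controller faces both large model errors and desired dynamics that change with the model. Snyder, Zhao and Hovakimyan [2], building on [3], described this situation by a switched linear system. They extended $\mathcal L_1$ adaptive control [4] to it and tested the result in flight. Their analysis requires the uncertainty to enter through the input channels. They identify unmatched uncertainty as a likely contributor to the excursions seen in flight, and leave its treatment open.

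Without switching, unmatched disturbances are well understood. $\mathcal L_1$ controllers compensate their effect on the output within a filter bandwidth [4], and an extension to parameter-varying systems is given in [5]. Willems' theory of almost invariant subspaces identifies the disturbances that can be attenuated arbitrarily well [6–8]. The price is peaking of internal states [9].

Switching makes this price matter, because a large state that one mode hides from the output may be revealed by the next. We therefore ask which unmatched disturbances can still be compensated, and how accurately a digital controller can do so.

Earlier work on switched systems addresses neighboring questions. Model reference adaptive controllers give asymptotic, prescribed or exponential tracking under matching conditions [10–12]. Geometric conditions are known for *exact* disturbance decoupling [13–15], which excludes, for example, any disturbance that acts directly on the output derivative. We are not aware of a necessary and sufficient condition for *almost* decoupling of switched systems, or of optimal rates for it.

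**Statement of Contributions.** We add bounded unmatched disturbances to the plant of [2], with finitely many modes. Under the assumptions stated in each section, the contributions are

1. a necessary and sufficient condition for arbitrarily accurate tracking under sufficiently slow switching, with necessity proved for all causal controllers (Theorem 1);
2. the exact order $T^\alpha$ of the best error of a digital controller, for fully unmatched disturbances and minimum-phase modes of uniform relative degree (Theorem 2); and
3. for that class, an $O(T\ln(1/T))$ design for scheduled switching, and a condition under which the logarithm is unavoidable (Theorem 3).

The constructions use several known ideas: the piecewise-constant estimator of [4], smoothing of impulsive trajectories [6,7], controller resets [16], and superposition of planned responses [17]. The projected zero dynamics of Section IV are analogous to the consistency projections of switched differential-algebraic equations [18].

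Section II explains the mechanism informally. Section III proves the solvability condition, Section IV finds the optimal accuracy, and Section V treats scheduled updates and an aircraft example.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $B^\dagger$ for the pseudo-inverse. The distance from $x$ to a subspace $\mathcal K$ is $|x|_{\mathcal K}$. The distance to a finite intersection of subspaces is at most a constant times the sum of the distances to them. A test function is smooth and compactly supported. The constant $c$, and those in $O(\cdot)$, depend only on the modes, the uncertainty bounds and the dwell time, and may change from line to line.

## II. Overview of the compensation problem

**Compensation:** A disturbance that reaches the output through fewer integrators than the input does can be opposed only by moving the intermediate states quickly. These states may grow as the required error shrinks.

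**Handover:** After a switch, the new mode inherits those states. The dwell time provides an interval in which some of them can be removed with little effect on the output. The others decay along the zero dynamics.

**Exposure:** Once the dwell time has elapsed, another switch can occur at any moment. The state must then be acceptable to every mode at all times. This requirement couples the modes and produces both the solvability condition and the fractional rates.

## III. Adaptive compensation for uncertain switched linear systems

### A. Problem formulation

Consider

$$\dot x=A_\sigma x+B_\sigma\big(\omega(t)u+\theta^\top(t)x\big)+E_\sigma d(t),\qquad y=C_\sigma x,\qquad x(0)=0,\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the set of modes is finite, and each $B_i$ has full column rank. The uncertainties are measurable and satisfy

$$\|\omega(t)-I\|_\infty\le D_\omega<1,\qquad \|\theta(t)\|\le D_\theta,\qquad \|d(t)\|\le1 .$$

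The switching instants $0=t_0<t_1<\cdots$, finite or infinite in number, are at least $\tau>0$ apart. Any mode, including the current one, may be selected at each of them. We call $(\sigma,\omega,\theta,d)$ a *scenario*.

**Remark 1.** In model following, $x$ is the difference between the plant state and a bounded ideal state. The ideal input and other bounded matched terms are absorbed by appending a multiple of $B_i$ to $E_i$, which does not affect the condition below. Any compact set of strictly row diagonally dominant gains with positive diagonal meets the bound on $\omega$ after $u$ is rescaled.

A *controller* assigns a locally integrable input to each scenario, so that scenarios agreeing before time $t$ receive the same input before $t$. It *achieves accuracy* $\epsilon$ if $\|y(t)\|\le\epsilon$ and $x$ is bounded, uniformly in time and over scenarios. The lower bounds thus cover nonlinear and learning controllers. The controllers we construct use only $\sigma$ and samples of $x$.

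For a subspace $\mathcal K$, let $\mathcal V_i(\mathcal K)$ be the largest subspace of $\mathcal K$ that is invariant under some $A_i+B_iF$ with Hurwitz restriction. Let $\mathcal S_i(\mathcal K)$ be the limit of

$$\mathcal S^0=0,\qquad \mathcal S^{k+1}=\operatorname{im}B_i+A_i(\mathcal S^k\cap\mathcal K).$$

Both are standard [19] and are monotone in $\mathcal K$. Put $\mathcal R_i=\mathcal S_i(\ker C_i)\cap\ker C_i$, and define

$$\mathcal K_0=\bigcap_i\ker C_i,\qquad \mathcal K_{k+1}=\bigcap_i\big(\mathcal V_i(\mathcal K_k)+\mathcal R_i\big).\tag{2}$$

This sequence decreases and reaches its limit $\mathcal K^*$ in at most $n$ steps. The solvability condition will be

$$\boxed{\ \operatorname{im}E_i\subseteq\mathcal N_i:=\mathcal V_i(\mathcal K^*)+\mathcal S_i(\mathcal K^*)\quad\text{for every } i.\ }\tag{3}$$

**Assumption 1.** Each $(A_i,B_i)$ is stabilizable. No triple $(A_i,B_i,H)$ with $\ker H=\mathcal K_k$ for some $k$ has an invariant zero on the imaginary axis.

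**Remark 2.** Since $\mathcal K_k\subseteq\ker C_i$, the second requirement holds whenever the Rosenbrock matrix of each mode has full column rank on the imaginary axis.

We use the following consequence of Morse's decomposition [19,20]. Let $\ker H=\mathcal K$ and $\mathcal N=\mathcal V_i(\mathcal K)+\mathcal S_i(\mathcal K)$. There is a matrix $L$ for which $\mathcal N$ is invariant under $A_i+LH$. The eigenvalues induced on $\mathbb R^n/\mathcal N$ are the invariant zeros in the closed right half-plane, together with eigenvalues that can be assigned freely through $L$. If $H$ has full row rank, then $\mathcal N=\mathbb R^n$ exactly when the triple is right invertible and minimum phase.

### B. Control architecture

The controller is assembled from trajectories of the nominal modes $\dot x=A_ix+B_iu$. The next lemma is a quantitative form of a construction in [6,7].

**Lemma 1.** Fix $i$ and $\mathcal K$. For all small $h$ and all $x_0\in\mathcal S_i(\mathcal K)$, there is a smooth nominal trajectory from $x_0$, linear in $x_0$, with $x=0$ and $u=0$ for $t\ge h$, and

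$$|x(t)|_{\mathcal K}\le c\big(|x_0|_{\mathcal K}+h\|x_0\|\big).$$

*Proof.* Drop the index $i$. There are polynomial vectors $p$ and $v$, with the coefficients of $p$ in $\mathcal K$, such that

$$x_0=(sI-A)p(s)-Bv(s).$$

This follows by induction on $\mathcal S^k$. If $x_0=Bb+Ax_1$ and $x_1\in\mathcal S^k\cap\mathcal K$ is represented by $(p_1,v_1)$, take $p=sp_1-x_1$ and $v=sv_1-b$. We choose the representation on a basis and extend it linearly.

The entries of $t\mapsto e^{-hAt}$ solve a monic scalar differential equation of order $n$ whose other coefficients vanish as $h\to0$. Its fundamental solutions therefore tend to $t^k/k!$, $k<n$. Fix test functions on $(0,1)$ dual to these monomials. For small $h$, a combination $\psi$ of them, with bounded coefficients, satisfies $\int\psi f=f(0)$ for every solution $f$. Thus $\varphi(t)=\psi(t/h)/h$ satisfies $\int|\varphi|\le c$ and $\int\varphi(t)e^{-At}dt=I$.

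Now set

$$u=v\big(\tfrac d{dt}\big)\varphi,\qquad x=p\big(\tfrac d{dt}\big)\varphi+e^{At}\Big(I-\int_0^t\varphi(t')e^{-At'}dt'\Big)x_0 .$$

This is a nominal trajectory from $x_0$ that vanishes for $t\ge h$. The first term of $x$ lies in $\mathcal K$. On $[0,h]$, the second equals $(1-\int_0^t\varphi)x_0+O(h)\|x_0\|$. ∎

A *response* of mode $i$ is a pair $(X,U)$ with $\dot X=A_iX+B_iU$ and $X(0)=I$. We use two responses, with time scales $h_1$ and $h_2\le\tau$, and a sampling period $T$.

**Handover response $(X_i^a,U_i^a)$:** Split $\mathbb R^n$ into $\mathcal V_i(\mathcal K^*)$, a subspace of $\mathcal R_i$ that completes it to $\mathcal V_i(\mathcal K^*)+\mathcal R_i$, and a complement. Treat the three components of an initial state separately:

- on the first, use a feedback that keeps it in $\mathcal V_i(\mathcal K^*)$ and makes it decay;
- on the second, use Lemma 1 with $\mathcal K=\ker C_i$ and duration $h_2$;
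- on the third, use a fixed stabilizing feedback.

By (2), the third component of $x$ has size at most $c|x|_{\mathcal K^*}$. Consequently,

$$\|C_iX_i^a(t)x\|\le c\big(|x|_{\mathcal K^*}+h_2\|x\|\big)\qquad(t\ge0),\tag{4}$$

$$\|X_i^a(t)x\|\le c_0e^{-\lambda t}\|x\|,\qquad |X_i^a(t)x|_{\mathcal K^*}\le c_0e^{-\lambda t}|x|_{\mathcal K^*}\qquad(t\ge h_2).\tag{5}$$

Here $c_0\ge1$ and $\lambda>0$ depend only on the triples $(A_i,B_i,C_i)$. Set $\tau^*=\ln(2c_0)/\lambda$.

**Disturbance response $(X_i^b,U_i^b)$:** Write the initial state as $B_iv+x'$, where $v=B_i^\dagger x$.

For $B_iv$, apply $u=-v/T$ on $[0,T)$. This leaves a state of size $O(T)\|v\|$, to which a fixed stabilizing feedback is applied.

For $x'$, use the three-part construction with $\mathcal S_i(\mathcal K^*)$ in place of $\mathcal R_i$, applying Lemma 1 with $\mathcal K^*$ and duration $h_1$. If $x'\in\mathcal N_i$, its trajectory is within $c\|x'\|$ of $\mathcal K^*$ until time $h_1$, and lies in $\mathcal K^*$ afterward.

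**State predictor and adaptive law:** Suppose mode $i$ is active on $[t_k,t_{k+1})$, and let $t_{k,j}=t_k+jT$. For $j\ge1$, let $w_j$ be $x(t_{k,j})$ minus its nominal prediction from the preceding sample and the applied input. Then

$$w_j=\int_{t_{k,j-1}}^{t_{k,j}}e^{A_i(t_{k,j}-t)}(B_i\eta+E_id)\,dt,\qquad \eta=(\omega-I)u+\theta^\top x.\tag{6}$$

Up to sign, this is the prediction error used by the piecewise-constant law of [2,4].

**Control law:**

$$u(t)=U_i^a(t-t_k)x(t_k)+\sum_{j\ge1:\ t_{k,j}\le t}U_i^b(t-t_{k,j})w_j.\tag{7}$$

### C. Stability and performance analysis

Call a time *exposed* if at least $\tau$ has elapsed since the preceding switch. By causality, the state at an exposed time is also, for every $i$, the state at a switch into mode $i$ in some scenario. A continuation is *nominal* if $\omega=I$, $\theta=0$, $d=0$, and no further switch occurs.

**Theorem 1.** Let Assumption 1 hold.

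(i) If (3) holds and $\tau\ge\tau^*$, then for every $\epsilon>0$ there are $h_1,h_2,T$ for which (7) achieves accuracy $\epsilon$ with uniformly bounded input.

(ii) If (3) fails, then for every $\tau>0$ there is an $\epsilon_0>0$ such that no controller achieves accuracy $\epsilon_0$. This holds even when $D_\omega=D_\theta=0$.

*Proof.* (i) Fix a finite horizon, and let $\bar\eta$ be the essential supremum of $\|\eta\|_\infty$ over it. Constants $M$ may depend on $h_1$, and constants $M'$ on $h_1$ and $h_2$. Neither depends on $T$ or on the horizon.

By superposition, on $[t_k,t_{k+1}]$,

$$x(t)=X_i^a(t-t_k)x(t_k)+z(t),\qquad z(t)=\sum_jX_i^b(t-t_{k,j})w_j+O(T)(1+\bar\eta).$$

The last term is the effect of the uncertainty since the latest sample. With $\eta_j$ and $d_j$ denoting interval averages, (6) gives

$$w_j=T(B_i\eta_j+E_id_j)+O(T^2)(1+\bar\eta).$$

Hence $\|B_i^\dagger w_j\|_\infty\le T\bar\eta+cT(1+T\bar\eta)$. Apart from the remainder, $(I-B_iB_i^\dagger)w_j$ is a vector of size $O(T)$ in $\mathcal N_i$, by (3) and because $\operatorname{im}B_i\subseteq\mathcal N_i$. At most $1+h_1/T$ of these vectors contribute to $|z|_{\mathcal K^*}$ at any time. Summing the exponentially decaying responses yields

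$$\|z\|\le M(1+T\bar\eta),\qquad |z|_{\mathcal K^*}\le ch_1+MT(1+\bar\eta),$$

$$\|u-U_i^ax(t_k)\|_\infty\le\bar\eta+M(1+T\bar\eta).$$

By (5) and $\tau\ge\tau^*$, the handover response contracts both $\|\cdot\|$ and $|\cdot|_{\mathcal K^*}$ by a factor $1/2$ between switches. Therefore

$$\|x(t_k)\|\le2\sup\|z\|,\qquad |x(t_k)|_{\mathcal K^*}\le2\sup|z|_{\mathcal K^*}.$$

It follows that $\|x\|\le M'(1+T\bar\eta)$ and $\|u\|_\infty\le\bar\eta+M'(1+T\bar\eta)$. The definition of $\eta$ then gives

$$\bar\eta\le D_\omega\bar\eta+M'(1+T\bar\eta).$$

For small $T$, this bounds $\eta$, $x$ and $u$ by a constant $M'$. Finally, (4) and $\mathcal K^*\subseteq\ker C_i$ give

$$\|y\|\le ch_1+Mh_2+M'T.$$

Choose $h_1$, then $h_2$, then $T$.

(ii) Let a controller achieve accuracy $\epsilon$. We show by induction on $k$ that

$$|x(t)|_{\mathcal K_k}\le c\epsilon\quad\text{at every exposed time of every scenario.}\tag{8}$$

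For $k=0$, this holds because a switch into any mode $i$ requires $\|C_ix\|\le\epsilon$.

Assume (8) for $k$, fix $i$, and let $\ker H=\mathcal K_k$. Let $\pi$ be the quotient map modulo $\mathcal V_i(\mathcal K_k)+\mathcal S_i(\mathcal K_k)$. By Assumption 1, we can choose $L$ so that $A_i+LH$ induces a map $\Lambda$ with all eigenvalues in the open right half-plane. Since $\pi B_i=0$, in mode $i$ we have

$$\tfrac d{dt}\pi x=\Lambda\pi x-\pi LHx+\pi E_id.$$

A bounded trajectory that remains in mode $i$ thus satisfies

$$\pi x(t)=\int_t^\infty e^{\Lambda(t-t')}\pi\big(LHx(t')-E_id(t')\big)\,dt'.\tag{9}$$

Take an exposed state, switch into mode $i$, relabel that time as $0$, and continue nominally. All times $t\ge\tau$ are exposed, so (8) and (9) give $\|\pi x(\tau)\|\le c\epsilon$. In particular, $x(\tau)$ is within $c\epsilon$ of

$$\mathcal M=\mathcal V_i(\mathcal K_k)+\mathcal S_i(\ker C_i).$$

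We have $\mathcal M\cap\ker C_i=\mathcal V_i(\mathcal K_k)+\mathcal R_i$, and $A_i$ maps this subspace into $\mathcal M$. Hence $\mathcal M$ is invariant under $A_i+L'C_i$ for some $L'$. It also contains $\operatorname{im}B_i$, so the class of $x$ modulo $\mathcal M$ obeys a linear equation driven only by $y$. Integrating backward over $[0,\tau]$ gives $|x(0)|_{\mathcal M}\le c\epsilon$.

Together with $\|C_ix(0)\|\le\epsilon$, this places $x(0)$ within $c\epsilon$ of $\mathcal V_i(\mathcal K_k)+\mathcal R_i$. Intersecting over $i$ proves (8) for $k+1$.

Now take $\mathcal K_k=\mathcal K^*$. Start in mode $i$ and never switch, with $\omega=I$, $\theta=0$, and $d=0$ until time $\tau$. Afterward let $d$ be either zero or a constant unit vector $d_0$. The state $x(\tau)$ is the same in both scenarios. Subtracting the two instances of (9) gives $\|\Lambda^{-1}\pi E_id_0\|\le c\epsilon$. If (3) fails, the left side is a fixed positive number for some $i$ and $d_0$. ∎

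**Corollary 1.** Suppose that $E_i=I$ and that each $C_i$ has $m$ independent rows. Then (3) holds if and only if every mode is invertible and minimum phase and all the $C_i$ have the same kernel.

*Proof.* The definition of $\mathcal S_i$ gives $\dim(\mathcal S_i(\mathcal K)+\mathcal K)\le m+\dim\mathcal K$. Thus $\mathcal N_i=\mathbb R^n$ forces $\mathcal K^*=\ker C_i$, and the mode is then invertible and minimum phase. Conversely, these properties give $\mathcal V_i(\ker C_i)+\mathcal R_i=\ker C_i$. So (2) stops at the common kernel, and $\mathcal N_i=\mathbb R^n$. ∎

In particular, compensation can be possible in every mode separately and yet impossible under switching, however slow.

## IV. Optimal accuracy of digital controllers

### A. Problem formulation

A *digital controller* holds $u$ constant between the instants $t_k+jT$, with the clock restarted at each switch. Each held value depends only on the current mode and on the scenario before the hold begins. Let $\epsilon^*(T)$ be the infimum of the accuracies that such controllers achieve. We allow disturbances in all directions, as in Corollary 1.

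**Assumption 2.** $E_i=I$ and $C_i=C\in\mathbb R^{m\times n}$. Each mode is minimum phase and has a uniform relative degree $r_i$. That is, $CA_i^kB_i=0$ for $k<r_i-1$, and $G_i=CA_i^{r_i-1}B_i$ is invertible.

The $r_i$ may differ. Put $\bar r=\max_i r_i$ and

$$\mathcal V_i=\bigcap_{q<r_i}\ker CA_i^q,\qquad \mathcal R_i^q=\operatorname{im}\big[B_i,\ A_iB_i,\ \dots,\ A_i^{r_i-1-q}B_i\big],$$

with $\mathcal R_i^q=0$ for $q\ge r_i$. Then $\mathbb R^n=\mathcal V_i\oplus\mathcal R_i^0$. Let $\Pi_i$ project onto $\mathcal V_i$ along $\mathcal R_i^0$.

In mode $i$ we use the coordinates $\zeta=\Pi_ix$ and $\xi_q=G_i^{-1}CA_i^qx$, $0\le q<r_i$. Then $x=\zeta+\sum_qP_{iq}\xi_q$, where the columns of the matrices $P_{ij}$ with $j\ge q$ span $\mathcal R_i^q$. Equation (1) becomes

$$\begin{aligned}\dot\xi_q&=\xi_{q+1}+g_q\quad(q<r_i-1),\qquad \dot\xi_{r_i-1}=u+\eta+g_{r_i-1},\\ \dot\zeta&=Z_i\zeta+\Pi_iA_iP_{i0}\xi_0+\Pi_id.\end{aligned}\tag{10}$$

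Here $g_q=G_i^{-1}CA_i^qd$, and $Z_i=\Pi_iA_i|_{\mathcal V_i}$ is Hurwitz. From now on $\eta$ also includes $G_i^{-1}CA_i^{r_i}x$, so that

$$\|\eta\|_\infty\le D_\omega\|u\|_\infty+c\|x\|.$$

For $\mathcal K\subseteq\ker C$, the subspace $\mathcal V_i(\mathcal K)$ is the largest $Z_i$-invariant subspace of $\mathcal V_i\cap\mathcal K$.

**Assumption 3.** The projected zero dynamics

$$\dot\zeta=Z_\sigma\zeta,\qquad \zeta(t_k)=\Pi_{\sigma(t_k)}\zeta(t_k^-)\tag{11}$$

are exponentially stable, uniformly over initial times and switching signals with dwell time $\tau$.

This holds for all large $\tau$. Proposition 1 shows that it cannot be dropped.

We next define subspaces $\mathcal L^l$. Informally, a unit state in $\mathcal L^l$ costs an output error of $O(T^l)$ if a switch catches it.

Set $\mathcal L^0=\mathbb R^n$. Given $\mathcal L^0,\dots,\mathcal L^{l-1}$, call mode $i$ *$l$-quiet* if

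$$\operatorname{im}A_i^kB_i\subseteq\mathcal L^{l-1-k}\qquad(0\le k\le l-1).$$

Let $\mathcal Z_i^l(\mathcal K)$ be $\mathcal V_i(\mathcal K)$ if mode $i$ is $l$-quiet, and $0$ otherwise. Define $\mathcal L^l$ as the limit of the decreasing iteration

$$\mathcal K\ \longmapsto\ \bigcap_i\big(\mathcal Z_i^l(\mathcal K)+\mathcal R_i^l\big),\qquad\text{started at }\ker C.\tag{12}$$

Write $\mathcal Z_i^l=\mathcal Z_i^l(\mathcal L^l)$. If the modes have no zeros, then simply $\mathcal L^l=\bigcap_i\mathcal R_i^l$.

Every mode is 1-quiet, $\mathcal L^1=\ker C$, and $\mathcal Z_i^1=\mathcal V_i$. By induction, the $\mathcal L^l$ decrease and an $(l+1)$-quiet mode is $l$-quiet. Mode $i$ is not $(r_i+1)$-quiet, because $G_i\ne0$. Let $\bar l_i\le r_i$ be the largest $l$ for which it is $l$-quiet.

The exponent is

$$\boxed{\ \alpha=\min_i\ \min_{1\le q<r_i}\frac{l_{iq}}q,\qquad l_{iq}=\max\{l:\ \mathcal R_i^q\subseteq\mathcal L^l\},\ }\tag{13}$$

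with $\alpha=1$ if all $r_i=1$. We have $l_{i0}=0$, and $1\le l_{iq}\le q$ for $1\le q<r_i$. For $l\ge1$ and $q<r_i$, the definitions also give

$$\mathcal Z_i^l\subseteq\mathcal L^l,\qquad \Pi_i\mathcal L^l\subseteq\mathcal Z_i^l,\qquad CA_i^q\mathcal L^{q+1}=0,\qquad l_{iq}\ge\bar l_i-r_i+q.\tag{14}$$

### B. Control architecture

A slow loop with time scale $h$ compensates the disturbance. A fast loop with time scale $T$ performs the handover and rejects the matched uncertainty.

Write $r=r_i$, and let $(\Phi,\Gamma)$ be the zero-order-hold discretization of the integrator chain in (10). A superscript $+$ denotes the next sample.

**Adaptive law:** Measure $w=\xi^+-\Phi\xi-\Gamma u$. Choose a constant $\bar g$ such that the contribution of $g$ to each entry of $w$ is at most $\bar gT$. Obtain $\hat w$ by clipping each entry of $w$ to $[-\bar gT,\bar gT]$.

**State predictor:** Reset $\chi=0$ at each switch, and update

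$$\chi^+=\Phi\chi+\Gamma u^s+\hat w.$$

**Control law:** Apply $u=u^s+u^f$, where

$$u^s=-\sum_{q<r}\binom rq h^{q-r}\chi_q,\qquad u^f=-\frac1T\sum_{q<r}\binom{r-1}q\Big(\frac\delta T\Big)^{r-1-q}(\xi_q-\chi_q).\tag{15}$$

### C. Stability and performance analysis

Assumption 2 is in force throughout this subsection.

**Lemma 2.** There are constants $\delta>0$, $N_0\ge1$ and $\mu\in(0,1)$ with the following property. Let $T$ be small and $N_0T\le h\le1$. Measure time from the last switch, and suppose that $T^q\|\xi_q(0)\|\le b$ for all $q$ and that $\|\zeta\|\le\bar\zeta$ on $[0,t]$. Then, under (15),

$$\|\xi_q(t)\|\le c\big(h^{1-q}+T^{r-q}\bar\zeta+T^{-q}\mu^{t/T}b\big).\tag{16}$$

*Proof.* The vector with blocks $h^q\chi_q$ has transition matrix $I+(T/h)J_r+O(T^2/h^2)$, where $J_r$ is the block companion matrix of $(s+1)^r$. Its input is $O(T)$. For large $N_0$ this gives

$$\|\chi_q\|\le ch^{1-q},\qquad \|u^s\|\le ch^{1-r}.$$

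Put $e_q=\delta^{r-1-q}T^{q-r}(\xi_q-\chi_q)$, so that $u^f=-\sum_q\binom{r-1}qe_q$. Then

$$e_q^+=\sum_{j\ge q}\frac{\delta^{j-q}}{(j-q)!}e_j+\delta^{r-1-q}\Big(\frac{u^f}{(r-q)!}+\bar w_q\Big),\qquad \bar w_q=T^{q-r}(w_q-\hat w_q).$$

Each entry of $w-\hat w$ is no larger in magnitude than the contribution of $\eta$ to that entry. Thus $\|\bar w_q\|_\infty\le\bar\eta$, where $\bar\eta$ is now the supremum of $\|\eta\|_\infty$ over the current hold.

Let $e'=(e_0,\dots,e_{r-2})$, which is empty if $r=1$. Eliminating $e_{r-1}$ in favor of $u^f$ gives, with constants independent of $\delta$,

$$\begin{aligned}(e')^+&=(I+\delta J_{r-1})e'+O(\delta^2)\|e'\|+O(\delta)\big(\|u^f\|+\bar\eta\big),\\ (u^f)^+&=-\bar w_{r-1}+O(\delta)\big(\|e'\|+\|u^f\|+\bar\eta\big).\end{aligned}$$

Let $V=\max\{\|u^f\|_\infty,\kappa\|e'\|_0\}$, where $\|\cdot\|_0$ is a quadratic Lyapunov norm for $J_{r-1}$ and $0<\kappa\le1$. If $\bar\eta\le D_\omega\|u^f\|_\infty+\nu$, then for some $c_1>0$ and small $\delta$,

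$$V^+\le\max\{D_\omega+c\delta/\kappa,\ 1-c_1\delta+c\kappa\delta\}\,V+c\nu.$$

Fix $\kappa$, and then $\delta$, so that the maximum is less than one.

During the hold, $\|x\|\le c(\bar\zeta+h^{1-r}+TV+T\bar\eta)$. For small $T$ we may therefore take $\nu=c(h^{1-r}+\bar\zeta+TV)$. Hence $V^+\le\mu V+c(h^{1-r}+\bar\zeta)$ for a fixed $\mu<1$. Initially $V\le cT^{-r}b$, so after $j$ samples

$$V\le c\big(\mu^jT^{-r}b+h^{1-r}+\bar\zeta\big).$$

Integrating (10) over one hold and using $T\le h$ gives (16). ∎

The next two lemmas apply to every digital controller that achieves accuracy $\epsilon$, for small $T$.

**Lemma 3.** At every switch into mode $i$, $\|CA_i^qx\|\le c\epsilon T^{-q}$ for $q<r_i$. This remains true if the controller knows $\sigma$ in advance.

*Proof.* Take $\omega=I$, $\theta=0$ and $d=0$ during the first hold. Each entry of $y$ then solves a fixed linear differential equation of order $n+1$. After the hold is rescaled to $[0,1]$, the coefficients lie in a compact set. On the solution space, the norm of the initial data is therefore uniformly equivalent to the supremum norm. Thus $T^q\|y^{(q)}(0)\|\le c\epsilon$, and $y^{(q)}(0)=CA_i^qx$ for $q<r_i$. ∎

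**Lemma 4.** If $D_\theta>0$, then at every exposed time

$$|x|_{\mathcal L^{l+1}}\le c\epsilon T^{-l}\qquad(0\le l\le\bar r).\tag{17}$$

*Proof.* We use induction on $l$ and, for fixed $l$, on the iteration (12) that defines $\mathcal L^{l+1}$. The bound holds for the starting subspace $\ker C$. Suppose it holds for an iterate $\mathcal K$.

Take an exposed state $x_0$, switch into mode $i$, relabel that time as $0$, and continue nominally. Put $\zeta_0=\Pi_ix_0$. By Lemma 3, $x_0-\zeta_0$ is within $c\epsilon T^{-l}$ of $\mathcal R_i^{l+1}$. It remains to place $\zeta_0$ equally close to $\mathcal Z_i^{l+1}(\mathcal K)$. Along the continuation,

$$\zeta(t)=e^{Z_it}\zeta_0+O(\epsilon),\qquad \xi_q=\xi_0^{(q)},\qquad \|\xi_0\|\le c\epsilon.$$

*Case 1: mode $i$ is $(l+1)$-quiet.* For a fixed test function $\varphi$ on $(\tau,\tau+1)$, integration by parts gives

$$\int\varphi x\,dt=\int\varphi e^{Z_it}\zeta_0\,dt+O(\epsilon).$$

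These times are exposed, so the right-hand integral is within $c\epsilon T^{-l}$ of $\mathcal K$. That integral lies in $\mathcal K$ for every $\varphi$ exactly when $\zeta_0\in\mathcal V_i(\mathcal K)$, and finitely many $\varphi$ suffice to test this. The required bound follows.

*Case 2: mode $i$ is not $(l+1)$-quiet.* There are $k\le l-1$ and a unit vector $v$ with $A_i^kB_iv\notin\mathcal L^{l-k}$. If $\|\zeta_0\|\le c'\epsilon$ for a large fixed $c'$, there is nothing to prove. Otherwise $\|x(t)\|\ge\|\zeta_0\|/c$ on $[\tau,\tau+1]$.

On one hold inside that interval, add $\kappa'\|\zeta_0\|B_iv$ to $\dot x$, and call the resulting state $x'$. For a small constant $\kappa'$, this term is produced by the admissible parameter

$$\theta=\kappa'\|\zeta_0\|\,x'v^\top/\|x'\|^2 .$$

The held input is unchanged, so at the end of the hold

$$x'-x=\kappa'\|\zeta_0\|\int_0^Te^{A_it}B_iv\,dt.$$

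By Taylor expansion, this vector is at distance at least $T^{k+1}\|\zeta_0\|/c$ from $\mathcal L^{l-k}$. Both states are exposed, so the induction on $l$ bounds the same distance by $c\epsilon T^{-(l-k-1)}$. Hence $\|\zeta_0\|\le c\epsilon T^{-l}$.

Intersecting over $i$ proves the bound for the next iterate. ∎

**Theorem 2.** Let Assumptions 2 and 3 hold, with $D_\theta>0$. For all sufficiently small $T$,

$$T^\alpha/c\ \le\ \epsilon^*(T)\ \le\ c\,T^\alpha.$$

The upper bound is attained by (15) with $h=N_0T^\alpha$.

*Proof. Upper bound.* Fix a finite horizon. Let $b$ be the largest value of $T^q\|\xi_q\|$ just after a switch, and set

$$a_l=\sup_tT^l|\zeta(t)|_{\mathcal Z_{\sigma(t)}^{l+1}}\quad(0\le l\le\bar r),\qquad a=\sum_la_l.$$

Then $a_0=0$. In mode $i$ we have $\|\zeta\|\le T^{-\bar l_i}a_{\bar l_i}$, because $\mathcal Z_i^{\bar l_i+1}=0$. Since $\bar l_i\le r_i$, Lemma 2 gives

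$$\|y\|\le c(h+a+b).\tag{18}$$

Consider $x-\zeta=\sum_qP_{iq}\xi_q$ just before a switch out of mode $i$. The $q$th term lies in $\mathcal L^{l+1}$ unless $l\ge l_{iq}$. In that case, (16) gives

$$T^l\|\xi_q\|\le c\big(T^lh^{1-q}+T^{\,l+r_i-q-\bar l_i}\,a_{\bar l_i}+T^{l-q}\mu^{\tau/T}b\big).$$

The first term in parentheses is at most $h$, because $l\ge\alpha q$. The exponent in the second is nonnegative by (14), and is at least one if $\bar l_i\le l$. The third is at most $cTb$. Therefore

$$T^l|x-\zeta|_{\mathcal L^{l+1}}\le c\Big(h+\sum_{l'>l}a_{l'}+T(a+b)\Big).\tag{19}$$

The variable $\zeta$ follows (11), with a continuous input of size $O(1+\|y\|)$ and an additional jump $\Pi_j(x-\zeta)$ at each switch into mode $j$. By (14), the transition maps of (11) preserve the family $\mathcal Z_i^{l+1}$. Assumption 3 thus makes distances to this family decay exponentially. Variation of constants, with (14), (18) and (19), gives for $l\ge1$

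$$a_l\le c\Big(h+\sum_{l'>l}a_{l'}+T(a+b)\Big).$$

Descending from $l=\bar r$, we obtain $a\le c\big(h+T(a+b)\big)$.

At a switch into mode $j$, (14) gives $T^q\|CA_j^qx\|\le cT^q|x|_{\mathcal L^{q+1}}$. By (19), it follows that $b\le c(h+a+Tb)$. For small $T$, these two inequalities imply $a+b\le ch$, independently of the horizon. Then (18) gives $\|y\|\le ch$, and the bounds on $\zeta$ and (16) show that $x$ is uniformly bounded.

*Lower bound.* Two opposite constant disturbances during the first hold give $\epsilon\ge T/c$. This settles the case $\alpha=1$.

Otherwise, let $(i,q)$ attain the minimum in (13), and put $l=l_{iq}$. Then $\mathcal R_i^q\not\subseteq\mathcal L^{l+1}$, whereas minimality gives $\mathcal R_i^{q+1}\subseteq\mathcal L^{l+1}$. We can therefore choose $p\perp\mathcal L^{l+1}$ and $v$ with

$$p^\top P_{iq}v=1,\qquad \|P_{i0}v\|\le1,\qquad p^\top P_{ij}=0\quad(j>q).$$

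Start in mode $i$ and never switch, with $\omega=I$ and $\theta=0$. For $0<\rho\le1$, apply

$$d(t)=P_{i0}v\,\big((t-\tau)/\rho\big)^{q-1}\quad\text{on }[\tau,\tau+\rho],$$

and $d=0$ elsewhere. This disturbance enters only the equation for $\xi_0$, so $\zeta=O(\epsilon)$.

Average over this interval with a rescaled nonnegative test function of unit mass. By (10) and integration by parts, the averages satisfy

$$\bar\xi_q=-(q-1)!\,\rho^{1-q}v+O(\epsilon\rho^{-q}),\qquad \bar\xi_j=O(\rho^{1-j}+\epsilon\rho^{-j})\quad(j<q).$$

Lemma 4 bounds $|p^\top x|$ by $c\epsilon T^{-l}$ throughout the interval. Hence, for a fixed $c_2\ge1$,

$$c\epsilon T^{-l}\ge\rho^{1-q}\big(1-c_2\rho-c_2\epsilon/\rho\big).$$

We may assume $16c_2^2\epsilon\le1$, since otherwise the claim is immediate. Taking $\rho=4c_2\epsilon$ gives $\epsilon^q\ge T^l/c$. ∎

**Remark 3.** A single mode gives $\alpha=1$, as does any family with $\bar r\le2$. Every rational $l/q\in(0,1)$ also occurs. Let mode 1 be the chain $y=x_0$, $\dot x_j=x_{j+1}$ for $j<q$, $\dot x_q=u$. Let mode 2 be the same chain with $x_l$ and $x_q$ interchanged. Then $l_{ij}=\min\{j,l\}$, so $\alpha=l/q$. Since (13) does not involve $\tau$, a longer dwell time never improves the exponent.

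**Proposition 1.** Under Assumption 2, suppose that a periodic switching signal with dwell time $\tau$ makes (11) exponentially unstable. Then the accuracies achieved by all controllers, digital or not, are bounded away from zero.

*Proof.* Replace each factor $e^{Z_it}$ of the monodromy matrix by its average over slightly longer durations, using a nonnegative test function of unit mass. If the averaging is narrow enough, the resulting matrix $\bar M$ still has an eigenvalue of modulus greater than one. Let $f$ be a corresponding left eigenvector.

For a controller of accuracy $\epsilon$, let $\mathcal P_i$ be the closed convex hull of the values of $\zeta$ on entry into mode $i$. These sets are compact.

Let $i$ be the first mode of the cycle. A disturbance $d=e^{Z_it}z/\tau$, applied for the first $\tau$ seconds after entry, acts on later values of $\zeta$ as a shift of the entry value by $z$. It does not enter the equations for $\xi$, and it is admissible for $z$ in a fixed ball $\mathcal B\subset\mathcal V_i$.

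Now average the next entry value over the switching time. As in Lemma 4, the $\xi_q$ contribute only $O(\epsilon)$. By convexity, repeating this around the cycle shows that $\bar M(\mathcal P_i+\mathcal B)$ lies within $c\epsilon$ of $\mathcal P_i$. Maximizing the seminorm $|f^*\zeta|$ over both sets gives

$$\max_{\mathcal P_i}|f^*\zeta|+1/c\le\max_{\mathcal P_i}|f^*\zeta|+c\epsilon,$$

which bounds $\epsilon$ from below. ∎

## V. Controller design for Learn-to-Fly

### A. Scheduled model updates

In L2F the update instants are fixed beforehand [2, Remark 2], although the next model is unknown. Suppose, more generally, that every switching instant is announced a fixed positive time ahead. Let $\epsilon_a^*(T)$ be the infimum of the accuracies achieved by digital controllers with this information.

We run (15) with $h=N_0T$ and suspend disturbance compensation shortly before each switch. Put

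$$N=\big\lceil\bar r\ln(1/T)/\ln(1/\mu)\big\rceil.$$

At the last sample that is at least $NT$ before the switch, reset $\chi=0$. Keep $u^s=0$ from then until the switch. For small $T$, this pause fits within both the notice and the dwell time.

**Theorem 3.** Let Assumptions 2 and 3 hold. For all sufficiently small $T$,

$$\epsilon_a^*(T)\le c\,T\ln(1/T).$$

Suppose in addition that $D_\omega>0$ and

$$CA_j^lA_i^kB_i\ne0\quad\text{for some } i,j,k,l \text{ with } l<r_j \text{ and } k+l<r_i-1.\tag{20}$$

Then $\epsilon_a^*(T)\ge T\ln(1/T)/c$. This lower bound holds even for digital controllers that know the whole switching signal in advance.

*Proof. Upper bound.* Define $a$ and $b$ as in Theorem 2, and put $h'=(N+1)T$. Before the pause, (16) gives $T^q\|\xi_q\|\le c(T+a+b)$.

During the pause, $u^s=0$ and $\|\chi\|\le ch'$. With time measured from its start, the proof of Lemma 2 gives

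$$\|\xi_q(t)\|\le c\big(h'+T^{r_i-q}\bar\zeta+T^{-q}\mu^{t/T}(T+a+b)\big).$$

At the switch, $\mu^{t/T}\le T^{\bar r}$. Thus (18) and (19) hold with $h'$ in place of $h$. The rest of the upper-bound proof of Theorem 2 applies and gives accuracy $ch'$.

*Lower bound.* Use mode $i$ until a sampling instant $t_1\ge\tau$ and mode $j$ afterward, with $\theta=0$. Choose a row $p^\top$ of $CA_j^l$ with $p^\top A_i^kB_i\ne0$, and decrease $k$ until it is minimal for this row. Choose $v$ with $\|v\|_\infty=1$ and $p^\top A_i^kB_iv>0$. By Lemma 3, $|p^\top x(t_1)|\le c\epsilon T^{-l}$ in all these scenarios.

Let $U_s$ be the supremum, over these scenarios, of $\|u\|_\infty$ on the $s$th hold before $t_1$, where $sT$ is small. Compare two scenarios that agree before that hold, have $d=0$ from its start, and have $\omega=I$ after it. On the hold itself, let one have $\omega=I$ and the other $(\omega-I)u=D_\omega\|u\|_\infty v$. The latter is admissible, with $\omega-I$ having a single nonzero column.

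The direct effect of this change on $p^\top x(t_1)$ is at least $s^kT^{k+1}\|u\|_\infty/c$. Later inputs can offset at most $cs^kT^{k+1}\sum_{s'<s}U_{s'}$. Therefore

$$U_s\le c\Big(\epsilon T^{-l-k-1}+\sum_{s'<s}U_{s'}\Big).$$

Since $l+k+1\le r_i-1$, this gives $U_s\le c_3^s\,\epsilon T^{1-r_i}$ for a fixed $c_3>1$.

Take $S=\lfloor\ln(1/T)/(2\ln c_3)\rfloor$. For small $T$, the inputs on the last $S$ holds change $y(t_1)$ by at most

$$c(ST)^{r_i}c_3^S\,\epsilon T^{1-r_i}\le cS^{r_i}T^{1/2}\epsilon\le\epsilon.$$

On those holds, apply either $d=d_0$ or $d=-d_0$, where $\|d_0\|=1$ and $Cd_0\ne0$. Their direct effects on $y(t_1)$ differ by at least $ST/c$. Hence $ST/c\le4\epsilon$. ∎

### B. Flight path example

Let $x_1,\dots,x_4$ be the normalized flight path angle, angle of attack, pitch rate and surface deflection, with nominal dynamics

$$\dot x_1=x_2+\beta x_4,\qquad \dot x_2=x_3-x_2-\beta x_4,\qquad \dot x_3=-x_2-x_3+x_4,\qquad \dot x_4=-x_4+u,$$

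and output $y=x_1$. Mode 1 has $\beta=0$. Mode 2 has $\beta=1$, so its surface also produces direct lift. Take $E_i=I$ and $D_\theta,D_\omega>0$.

Mode 1 has relative degree four and no zeros. Mode 2 has relative degree two and zero polynomial $s^2+s+2$. Since $\Pi_1=0$, Assumption 3 holds for every $\tau>0$. Moreover, $CA_2B_1=1$, so $l_{13}=1$, $\alpha=1/3$, and (20) holds. Theorems 2 and 3 give the following optimal errors.

| Switching | Optimal error as $T\to0$ |
|---|---|
| Either mode alone | $\Theta(T)$ |
| Both modes, switching instants announced | $\Theta(T\ln(1/T))$ |
| Both modes, switching instants unannounced | $\Theta(T^{1/3})$ |

## VI. Conclusions

This paper gives a finite subspace test for arbitrarily accurate compensation of bounded unmatched disturbances in slowly switched linear systems with matched parametric uncertainty. For the minimum-phase class of Section IV, it also gives the exact order of the best error of a digital controller. The optimal order is attained by rejecting matched uncertainty at the sampling rate while compensating unmatched disturbances at the bandwidth $T^{-\alpha}$. A fixed update schedule, as used in L2F, recovers the unswitched order up to a logarithm.

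The results assume finitely many modes, noise-free measurements and unconstrained inputs. States and inputs are bounded for each accuracy, but may grow as the accuracy is tightened. Open questions include the exact exponent for general $E_i$ and nonuniform relative degrees, the marginal case of (11), and unmatched uncertainty that grows with the state.

## References

[1] Heim, E. H., Viken, E. M., Brandon, J. M., and Croom, M. A., "NASA's Learn-to-Fly Project Overview," AIAA Atmospheric Flight Mechanics Conference, 2018.

[2] Snyder, S., Zhao, P., and Hovakimyan, N., "$\mathcal L_1$ Adaptive Control with Switched Reference Models: Application to Learn-to-Fly," arXiv:2108.08462, 2021.

[3] Snyder, S., Zhao, P., and Hovakimyan, N., "$\mathcal L_1$ Adaptive Control for Switching Reference Systems: Application to Flight Control," *IFAC-PapersOnLine*, Vol. 52, No. 16, 2019, pp. 718–723.

[4] Hovakimyan, N., and Cao, C., *$\mathcal L_1$ Adaptive Control Theory*, SIAM, 2010.

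[5] Zhao, P., et al., "Robust Adaptive Control of Linear Parameter-Varying Systems with Unmatched Uncertainties," arXiv:2010.04600, 2020.

[6] Willems, J. C., "Almost Invariant Subspaces: An Approach to High Gain Feedback Design, Part I," *IEEE Transactions on Automatic Control*, Vol. 26, 1981.

[7] Trentelman, H. L., *Almost Invariant Subspaces and High Gain Feedback*, CWI Tracts, 1986.

[8] Weiland, S., and Willems, J. C., "Almost Disturbance Decoupling with Internal Stability," *IEEE Transactions on Automatic Control*, Vol. 34, 1989.

[9] Sussmann, H. J., and Kokotović, P. V., "The Peaking Phenomenon and the Global Stabilization of Nonlinear Systems," *IEEE Transactions on Automatic Control*, Vol. 36, 1991.

[10] Sang, Q., and Tao, G., "Adaptive Control of Piecewise Linear Systems: The State Tracking Case," *IEEE Transactions on Automatic Control*, Vol. 57, 2012.

[11] Liu, T., et al., "Model Reference Adaptive Control of Piecewise Affine Systems with State Tracking Performance Guarantees," arXiv:2103.02910, 2021.

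[12] Glushchenko, A., and Lastochkin, K., "Exponentially Stable MRAC of MIMO Switched Systems with Matched Uncertainty and Completely Unknown Control Matrix," arXiv:2208.03972, 2022.

[13] Otsuka, N., "Disturbance Decoupling with Quadratic Stability for Switched Linear Systems," *Systems & Control Letters*, Vol. 59, 2010.

[14] Yurtseven, E., Heemels, W. P. M. H., and Camlibel, M. K., "Disturbance Decoupling of Switched Linear Systems," *Systems & Control Letters*, Vol. 61, 2012.

[15] Zattoni, E., Perdon, A. M., and Conte, G., "Disturbance Decoupling with Closed-Loop Modes Stability in Switched Linear Systems," *IEEE Transactions on Automatic Control*, Vol. 61, 2016.

[16] Hespanha, J. P., and Morse, A. S., "Switching Between Stabilizing Controllers," *Automatica*, Vol. 38, 2002.

[17] Anderson, J., Doyle, J. C., Low, S. H., and Matni, N., "System Level Synthesis," *Annual Reviews in Control*, Vol. 47, 2019.

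[18] Liberzon, D., and Trenn, S., "On Stability of Linear Switched Differential Algebraic Equations," IEEE Conference on Decision and Control, 2009.

[19] Trentelman, H. L., Stoorvogel, A. A., and Hautus, M., *Control Theory for Linear Systems*, Springer, 2001.

[20] Morse, A. S., "Structural Invariants of Linear Multivariable Systems," *SIAM Journal on Control*, Vol. 11, 1973.
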